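# Invariant sums of random matrices and the saturation of large spacings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S$ be the sum of $M\ge2$ Haar-rotated diagonal $N\times N$ matrices with independent entries, in the orthogonal or unitary class. We ask how likely a very large level spacing is. We keep $M$ fixed, take entries with bounded densities that are continuous and positive on a bounded interval and vanish outside it, and consider one spacing in the bulk. For $N^\epsilon\le s\ll\sqrt N$, the probability that it exceeds $s/N$ follows Dyson's Gaussian tail, with the exact constant in the exponent. For $s=x\sqrt N$ it equals $e^{-N\Phi(x)+o(N)}$, where $\Phi$ solves a variational problem that balances relative entropy against the density of a free convolution. We prove that $\Phi$ is constant beyond a finite value $x_c$. The main step is Dyson's law for bulk gaps in a randomly rotated sum of two deterministic bounded matrices with atomless limiting spectra, for $N^\epsilon\le s\le N^{3/5-\epsilon}$.

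## I. Foreword

Fill two diagonal matrices with independent semicircular numbers, rotate one of them at random, and add. After rescaling, the result has the density of states and the bulk spacing distribution of a Gaussian ensemble.

Now bet on a rare event: a spacing of order one in the middle of the spectrum. In a Gaussian ensemble this has probability at most $e^{-cN^2}$. In the sum it has probability at least $e^{-CN}$, because one summand may happen to have a gap while the other is nearly scalar.

So the sum remembers that its ingredients were independent. At what spacing does this first show, and what replaces the Wigner–Dyson tail there?

## II. Introduction

Burda, Livan and Vivo [1] studied the ensemble
$$S=\sum_{i=1}^M U_iD_iU_i^*.\tag{1}$$
The $U_i$ are Haar orthogonal ($\beta=1$) or unitary ($\beta=2$). Each $D_i$ is diagonal with i.i.d. entries of law $p_i$, and all these matrices are independent. They examined how repulsion appears at small spacings and conjectured Wigner–Dyson statistics as $N\to\infty$. Che and Landon [2] proved bulk universality for two summands with deterministic spectra, under mild regularity assumptions.

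We study the other end of the spacing distribution. For the limiting sine process, Dyson [3] predicted that a gap of $s$ mean spacings has probability $\exp(-as^2(1+o(1)))$, where
$$a=\beta\pi^2/16 .$$
A proof for all $\beta$ is in [4]. Convergence to that process says nothing when $s$ grows like a power of $N$.

### A. Independent eigenvalues

Fix $M\ge2$ and $\alpha\in(0,1)$. **We assume that each $p_i$ has a bounded density, continuous and positive on a bounded open interval and zero outside it.**

Let $\boldsymbol\mu=(\mu_1,\dots,\mu_M)$ be atomless, compactly supported probability measures. Their free convolution $\mu_1\boxplus\dots\boxplus\mu_M$ has a continuous density (Lemma 1). Write $\varrho(\boldsymbol\mu)$ for its value at the $\alpha$-quantile. If that quantile is not unique, the value is zero. Write
$$H(\boldsymbol\mu)=\sum_i\int\ln\frac{d\mu_i}{dp_i}\,d\mu_i$$
for the total relative entropy. Let $\nu_1\le\dots\le\nu_N$ be the eigenvalues of (1), let $k/N\to\alpha$, and put
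$$\mathcal E_N(s)=\mathbb P(\nu_{k+1}-\nu_k\ge s/N).$$

**Theorem 1.** *Assume also that $\varrho(\mathbf p)>0$. As $N\to\infty$, the following hold.*

*(a) If $N^\epsilon\le s=o(\sqrt N)$ for some fixed $\epsilon>0$, then $\ln\mathcal E_N(s)\sim-a\varrho(\mathbf p)^2s^2$.*

*(b) For every $x>0$,*
$$-\frac1N\ln\mathcal E_N(x\sqrt N)\longrightarrow\Phi(x)=\min_{H(\boldsymbol\mu)<\infty}\big\{H(\boldsymbol\mu)+ax^2\varrho(\boldsymbol\mu)^2\big\}.\tag{2}$$

*(c) As $x\to0$, $\Phi(x)\sim a\varrho(\mathbf p)^2x^2$. There is $x_c\in(0,\infty)$ such that $\Phi$ is strictly increasing on $[0,x_c]$ and*
$$\Phi(x)=\Phi_*:=\min\{H(\boldsymbol\mu):\varrho(\boldsymbol\mu)=0\}\in(0,\infty)\qquad\text{for all }x\ge x_c .$$

*(d) There are $c,C>0$ with $\mathcal E_N(cN)\ge e^{-CN}$.*

Formula (2) describes a trade. The summands pay entropy to thin out the spectrum near level $k$, and the rotations then open the gap at a reduced price. Beyond $x_c$ it is cheapest to thin the density to zero, and a larger $x$ costs nothing more on the exponential scale.

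| Spacing, in units of $1/N$ | $-\ln\mathcal E_N(s)$ |
|---|---|
| $N^\epsilon\le s\ll\sqrt N$ | $\sim a\varrho(\mathbf p)^2s^2$ |
| $s=x\sqrt N$, $x<x_c$ | $\sim N\Phi(x)$ |
| $s=x\sqrt N$, $x\ge x_c$ | $\sim N\Phi_*$ |
| $\sqrt N\ll s\le cN$ | between $N(\Phi_*-o(1))$ and $CN$ |

### B. Frozen eigenvalues

The Gaussian term in (2) comes from the following result.

**Theorem 2.** *Let $A_0,B$ be deterministic real symmetric ($\beta=1$) or Hermitian ($\beta=2$) matrices of bounded norm, whose empirical spectral measures converge to atomless limits. Let $\rho$ be the density of the free convolution of these limits, and let $E_N\to E$ with $\rho(E)>0$. If $U$ is Haar distributed and $N^\epsilon\le s\le N^{3/5-\epsilon}$ for some fixed $\epsilon>0$, then*
$$\ln\mathbb P\Big(UA_0U^*+B\text{ has no eigenvalue within }\tfrac{s}{2N}\text{ of }E_N\Big)\sim-a\rho(E)^2s^2 .$$

For this model, earlier work gives universality at fixed $s$ [2], concentration bounds without sharp constants [6], local laws with error probability $N^{-D}$ [7], and macroscopic large deviation estimates at speed $N^2$ [8]. Precise gap probabilities at growing $s$ are known for ensembles with an explicit joint density; see for example [5]. We know of no earlier version of either theorem. The closest phenomenon we know is the competition between Poisson and random matrix fluctuations of linear statistics, studied by Duits and Johansson [9].

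Several tools are borrowed. Integration by parts on the group follows Pastur and Vasilchuk [10]. Gaussian tails from loop equations appear for $\beta$-ensembles in [11], and changes of variables in [12]. Controlling eigenvectors through resolvent chains with centred observables is the method of Cipolloni, Erdős and Schröder [13]. Here we use these tools to construct a flow on the group that moves the levels near zero approximately by $\nu\mapsto\operatorname{sgn}(\nu)\sqrt{\nu^2+t}$. Its Jacobian gives the gap probability.

Section III collects the estimates. Section IV proves Theorem 2 and Section V proves Theorem 1. The Appendix shows that $x_c$ is finite.

## III. Flows on the group and resolvent estimates

### A. Free convolution

Put $m_\mu(z)=\int(x-z)^{-1}d\mu$ and $\phi_\mu(z)=-1/m_\mu(z)-z$. Unless $\mu$ is a point mass, $\phi_\mu$ maps the upper half-plane $\mathbb C^+$ into itself. The subordination theorem [14] states that for $z\in\mathbb C^+$ the system
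$$\omega_B=z+\phi_A(\omega_A),\qquad\omega_A=z+\phi_B(\omega_B)\tag{3}$$
has exactly one solution in $(\mathbb C^+)^2$, and that $m_{\mu_A\boxplus\mu_B}(z)=m_{\mu_A}(\omega_A)=m_{\mu_B}(\omega_B)$. The next lemma is essentially known [7, 15].

**Lemma 1.** *Let $\mu_A,\mu_B$ be atomless weak limits of measures $\mu_A^j,\mu_B^j$ on a fixed bounded interval. Let $m_j$ be the Stieltjes transform of $\mu_A^j\boxplus\mu_B^j$.*

*(i) The measure $\mu_A\boxplus\mu_B$ has a continuous density $\rho$. If $\mathbb C^+\ni z_j\to E\in\mathbb R$, then $m_j(z_j)$ is bounded and $\operatorname{Im}m_j(z_j)\to\pi\rho(E)$.*

*(ii) If $\rho(E)>0$, then for large $j$ the subordination functions extend analytically to a fixed disc about $E$. There they converge uniformly, stay in a compact subset of $\mathbb C^+$, and satisfy $|\phi_A'(\omega_A)\phi_B'(\omega_B)|\le1-c$.*

*Proof.* Suppose the limiting system (3) has a solution in $(\mathbb C^+)^2$ at $z=E$. The self-map $w\mapsto E+\phi_B(E+\phi_A(w))$ of $\mathbb C^+$ is not an automorphism, since otherwise $\phi_A$ would be Möbius and $\mu_A$ atomic. By the Schwarz lemma it contracts a small disc about its fixed point. This persists for large $j$ and $z$ near $E$, and gives the conclusions of (ii).

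In general, (3) gives $\operatorname{Im}\omega_A+\operatorname{Im}\omega_B\ge\operatorname{Im}m_j/|m_j|^2$. So for one of the two measures, $\int|x-\omega|^{-2}d\mu^j\le2|m_j|^2$. Choose $r$ such that intervals of length $2r$ have mass at most $1/8$ for large $j$. Cauchy–Schwarz gives $|m_j|\le1/r+|m_j|/2$, so $m_j$ is bounded.

If $\operatorname{Im}m_j(z_j)\ge c$ along a subsequence, then both $\omega$'s are bounded and one has a limit point in $\mathbb C^+$. By (3) so does the other, and we are in the first case. Otherwise $\operatorname{Im}m_j(z_j)\to0$. Thus the limit exists and does not depend on the approximating sequences. Constant sequences of measures give the continuity of $\rho$. ∎

In particular, $\varrho$ is weakly continuous on atomless tuples supported in a fixed interval.

Until the end of Section IV we work in the setting of Theorem 2, with $B$ shifted so that $E_N=0$. Write
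$$A=UA_0U^*,\qquad S=A+B,\qquad G(y)=(S-iy)^{-1},\qquad\tau=N^{-1}\operatorname{Tr}.$$
Schatten norms are $\|\cdot\|_p$, and $\|\cdot\|$ is the operator norm. Let $m,\omega_A,\omega_B$ be the values at $z=0$ for the empirical measures of $A$ and $B$. Put $R_A=(A-\omega_A)^{-1}$ and $R=R_B=(B-\omega_B)^{-1}$. Then
$$\tau R_A=\tau R_B=m,\qquad\omega_A+\omega_B=-1/m,\qquad\operatorname{Im}m\to\pi\rho(E).$$

We use two standard facts [14, 16].

- *Concentration.* A function of $A$ that is $\Lambda$-Lipschitz in $U$ for $\|\cdot\|_2$ deviates from its mean by $\delta$ with probability at most $2e^{-cN\delta^2/\Lambda^2}$.
- *Asymptotic freeness with subordination.* For fixed $y>0$ and continuous $h$, $\mathbb E\,\tau(G(y)h(B))-\tau\big((B-\omega_B(iy))^{-1}h(B)\big)\to0$. The same holds for $A$.

### B. Divergences

A smooth function $X(U)$ with values in the Lie algebra defines a flow $\varphi_t$ by $\dot U=XU$, so that $\dot A=[X,A]$. Liouville's formula reads
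$$\mathbb P(\varphi_T\Omega)=\int_\Omega\exp\Big(\int_0^T\operatorname{div}X(\varphi_tU)\,dt\Big)dU.\tag{4}$$

Let $T_b$ be an orthonormal basis of the Lie algebra and $\partial_b$ the corresponding derivatives. For any smooth matrix function $Y$, define $\operatorname{div}Y=-\sum_b\partial_b\operatorname{Tr}(T_bY)$. This has mean zero. Its real and imaginary parts are divergences of vector fields of operator norm at most $\|Y\|$.

We have $\partial_bG=-G[T_b,A]G$ and $-\sum_bT_bZT_b=\frac\beta2\operatorname{Tr}Z-\frac{2-\beta}2Z^{\mathsf T}$. So if $Y$ is a product of resolvents and constant matrices, each occurrence $Y=Y'GY''$ of a resolvent contributes
$$\frac\beta2\big[\operatorname{Tr}(Y'GA)\operatorname{Tr}(GY'')-\operatorname{Tr}(Y'G)\operatorname{Tr}(AGY'')\big]+O(\|Y'G\|_2\|GY''\|_2)\tag{5}$$
to $\operatorname{div}Y$. For a bounded function $h$ of $B$, the identity $AG=1+(iy-B)G$ then gives
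$$\operatorname{div}(Gh)=\tfrac\beta2N^2Q(h)+O(\|G\|_2^2),\qquad\operatorname{div}(hG)=-\tfrac\beta2N^2Q(h)+O(\|G\|_2^2),\tag{6}$$
where
$$Q(h)=(1-\tau(GB))\,\tau(Gh)+\tau(G)\,\big(\tau(GBh)-\tau h\big).$$

### C. A local law with Gaussian tails

Fix $r>0$ with $\|rR_A\|,\|rR_B\|\le\frac12$. For $h=f\,(rR_B)^j$, with $f\in\{1,B,B^2,R_B^*\}$ and $j\ge0$, put
$$\theta(h)=\tau(G(y)h)-\tau(R_Bh).$$
Define the same quantities with $A$ in place of $B$. Let $\Theta(y)$ be the supremum of all the $|\theta(h)|$.

If $\Theta(y)\le C$, then $\|G(y)\|_2^2\le CN/y$, and $[-y,y]$ contains at most $CNy$ eigenvalues. By the resolvent identity, replacing $U$ by $U'$ with $\|U'-U\|\le cy$ then changes each $\theta(h)$ by at most
$$C\|U'-U\|/y.\tag{7}$$
For functions of $A$, conjugate by $U^*$ first.

**Lemma 2.** *Let $1/N\le y_*\le c$ and $C/(Ny_*)\le\delta\le c$. Outside an event of probability $N^Ce^{-c\delta^2N^2y_*^2}$, we have $\Theta(y)\le C(\delta+y)$ for all $y\ge y_*$.*

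*Proof.* Fix $y$. Write $F\equiv F'$ if there is $Y$ with $\|Y\|\le C/y$ such that, on $\{\Theta\le1\}$,
$$F-F'=N^{-2}\operatorname{div}Y+O\big(\Theta^2+y+(Ny)^{-1}\big).$$
Let $\xi_B=\tau(G(B-\omega_B))-1=O(\Theta)$, and define $\xi_A$ likewise. Since $Q(hR_B)=\tau(G)\theta(h)-\xi_B\tau(GhR_B)$, equation (6) gives
$$m\theta(h)\equiv\xi_B\,\tau(hR_B^2).\tag{8}$$
The substitution $U\to U^{-1}$ gives the same relation for $A$.

Taking $h=1$ yields $\theta(1)/m\equiv(1+\phi_B')\xi_B\equiv(1+\phi_A')\xi_A$. Directly from the definitions, $\xi_A+\xi_B=\theta(1)/m+iy\,\tau G$. Hence $\xi_A\equiv\phi_B'\xi_B$ and $\xi_B\equiv\phi_A'\xi_A$. By Lemma 1, $\xi_A\equiv\xi_B\equiv0$. By (8), $\theta(h)\equiv0$ uniformly in $h$.

Let $C_0(y+1/(Ny))\le\lambda\le c_0$, with $C_0$ large and $c_0$ small. On the event $\lambda\le\Theta(y)\le2\lambda$, we have $\operatorname{Re}\zeta\theta(h)\ge\lambda/2$ for some $\zeta\in\{\pm1,\pm i\}$ and one of $O(\ln N)$ functions $h$. Run the corresponding vector field for time $c\lambda y^2$. By (7), every $\theta$ moves by at most $\lambda/8$, so the divergence stays above $\lambda N^2/4$. The image has measure at most one, so (4) gives
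$$\mathbb P(\lambda\le\Theta(y)\le2\lambda)\le C(\ln N)\,e^{-c\lambda^2N^2y^2}.\tag{9}$$

Fix a small $y_0$. The two standard facts and Lemma 1 give $\Theta(y_0)\le C_0y_0$ outside probability $e^{-cN^2}$. Apply (9) with $\lambda=\delta+C_0y$ on a grid of mesh $N^{-4}$ in $[y_*,y_0]$. As $\Theta$ is $CN^2$-Lipschitz in $y$, it cannot cross the excluded band. For $y\ge y_0$ the claim is trivial. ∎

### D. Eigenvectors

Define
$$\langle h\rangle=\frac{\tau(h|R|^2)}{\tau(|R|^2)},\qquad q_1=B-\langle B\rangle,\qquad\sigma^2=\langle q_1^2\rangle\ge c,\qquad q_2=q_1^2-\sigma^2.$$
We show that $q_1$ and $q_2$ are small on the eigenvectors near zero. Let $\chi=\eta|G(\eta)|$. The symbol $\prec$ means an inequality up to a factor $N^{\epsilon'}$, for every $\epsilon'>0$.

**Lemma 3.** *For $N^{-1/2}\le\eta\le1$ and $l=1,2$, we have $\mathbb E\|\chi q_l\chi\|_4^4\prec N\eta^{5/2}$.*

*Proof.* The polynomials $|x-\omega_B|^2$, $\operatorname{Re}(x-\bar\omega_B)^2$ and $\operatorname{Im}(x-\bar\omega_B)^2$ form a basis of the real quadratics. The form $\tau(qq'|R|^4)$ is uniformly positive definite on that space. So there is a real quadratic $q'$ in $B$, with bounded coefficients, such that $K=q_l/2+iq'$ satisfies
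$$\tau(K|R|^2)=\tau(KR^2)=0.\tag{10}$$
Since $q_l=K+K^*$, it suffices to treat $K$.

By Lemma 2 we may use $\Theta(y)\prec y$, $\|G(y)\|_2^2\le CN/y$ and $\|G(y)\|_1\prec N$ for all $y\ge N^{-1/2}$. The exceptional event is negligible in every expectation below.

Let $G_1=G(\pm y_1)$ and $G_2=G(\pm y_2)$. Let $R_1,R_2$ be $R$ or $R^*$ according to the signs. Suppose $K'\in\{K,K^*\}$ satisfies $\tau(K'R_1R_2)=0$. By (10), $K$ qualifies unless both signs are minus, and $K^*$ qualifies unless both are plus.

Put $Z=G_1VG_2$, where $V$ is a product of resolvents and copies of $K,K^*$. Apply (5) to $Y=Zh$ with $h=K'R_1$. After division by $\beta N/2$, the main terms from $G_1$ and $G_2$ are
$$\tau(G_1)\big[\operatorname{Tr}(ZK')-\operatorname{Tr}(VG_2h)\big]-\xi\operatorname{Tr}(Zh)+\tau(G_2h)\operatorname{Tr}(ZA)-\tau(AG_2h)\operatorname{Tr}Z.$$
Here $\xi=\tau(G_1R_1^{-1})-1=O(\Theta(y_1))$. Because $\tau(R_2h)=0$, both $\tau(G_2h)$ and $\tau(AG_2h)$ are $O(\Theta(y_2))$. Taking expectations gives
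$$|\mathbb E\operatorname{Tr}ZK'|\prec\mathbb E\Big[(y_1+y_2)\|Z\|_1+\|VG_2\|_1+\frac{(\|G_1\|_2+\|G_2\|_2)\|Z\|_2}N+\sum\frac{\|Y'G\|_1\|GY''\|_1}N\Big],\tag{11}$$
where the sum runs over the resolvents inside $V$. In a cyclic chain where $K$ and $K^*$ alternate between resolvents, one of any two neighbours qualifies as $K'$. So (11) applies for every choice of signs.

*Two resolvents.* For $V\in\{K,K^*\}$ and $y_1,y_2\in[N^{-1/2},2]$, the right side of (11) is $\prec N+1/(y_1y_2)\prec N$. Hence
$$\mathbb E\operatorname{Tr}\big(\operatorname{Im}G(y_1)\,K\operatorname{Im}G(y_2)\,K^*\big)\prec N.$$
Put $F=\|\chi^{1/2}K\chi^{1/2}\|_2$. Since $|G(\eta)|\le C\int_\eta^2\operatorname{Im}G(y)\,dy/y$, we get $\mathbb EF^2\prec N\eta^2$. A Lipschitz function of a Hermitian matrix is Lipschitz for $\|\cdot\|_2$ with the same constant, so $F$ is $C/\eta$-Lipschitz. Concentration then gives $\mathbb EF^3\prec(N\eta^2)^{3/2}$.

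*Four resolvents.* Take all of them at $\pm\eta$. With any signs and adjoints, Hölder's inequality gives
$$\|GKG\|_1\le C\eta^{-2}\sqrt{N\eta}\,F,\qquad\|GKGKG\|_1\le\eta^{-3}F^2,\qquad\|Z\|_2\le\|Z\|_1\le C\eta^{-4}F^2.$$
So (11) yields
$$\eta^4|\mathbb E\operatorname{Tr}ZK'|\prec\mathbb E\big[\eta F^2+(N\eta)^{-1/2}(F^2+F^3)\big]\prec N\eta^{5/2}.$$
Finally, $\|\chi K\chi\|_4^4=\eta^4\operatorname{Tr}\big[(\operatorname{Im}G\,K\operatorname{Im}G\,K^*)^2\big]$ is a combination of sixteen such chains. ∎

The singular values of $\chi q_l\chi$ are those of $\eta^2Gq_lG$. Replacing $U$ by $U'$ therefore moves each by at most
$$C\|U'-U\|/\eta.\tag{12}$$

## IV. Closing and opening a gap: proof of Theorem 2

Put $\ell=s/(2N)$ and $n=N\ell$. We may assume $\epsilon<1/10$.

### A. The flow

For $y\ge0$, let $g(x)=x/(x^2+y^2)$ and
$$X_y=\frac1{4\sigma^2}[B,g(S)].$$
For $y=0$ this is defined where $S$ is invertible. The flow is real analytic, so eigenvalues and eigenvectors can be labelled analytically in time. Matrix entries below refer to that eigenbasis. From $\dot\nu_j=[X_y,A]_{jj}=-[X_y,B]_{jj}$ we obtain
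$$\dot\nu_j=\tfrac12g(\nu_j)+r_j,\qquad r_j=\frac1{2\sigma^2}\Big[(q_2)_{jj}\,g(\nu_j)-\sum_i|(q_1)_{ji}|^2g(\nu_i)\Big].\tag{13}$$

By (6), $\operatorname{div}X_y=-\frac{\beta N^2}{4\sigma^2}\operatorname{Re}Q(B)+O(\|G(y)\|_2^2)$. Put
$$w=\tau G(y),\qquad\Delta=\max_l|\tau(G(y)q_l)-\tau(Rq_l)|.$$
The numbers $\tau(Rq_l)$ are real, because $\operatorname{Im}R$ is proportional to $|R|^2$. Express $B$ and $B^2$ through $1,q_1,q_2$, and replace $\tau(Gq_l)$ by $\tau(Rq_l)$. Then $Q(B)$ becomes a real quadratic polynomial in $w$ with leading coefficient $\sigma^2$. It vanishes at $w=m$, since $Q(B)$ vanishes when $G$ is replaced by $R$. Consequently
$$\operatorname{div}X_y=-\frac\beta4N^2\operatorname{Re}\big[(w-m)(w-\bar m)\big]+O\big(N^2\Delta(1+|w|+\Delta)+\|G(y)\|_2^2\big).\tag{14}$$
Inside a gap $w$ is almost real, and for real $w$ the bracket is at least $(\operatorname{Im}m)^2$. This is the source of Dyson's constant.

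To bound $\Delta$, compare $G(y)$ with $G(\eta_1)$. If $y\le\eta_1\le\eta_2$ and $\Theta(\eta_2)\le C$, then
$$\Delta\le C\Theta(\eta_1)+C\frac{\eta_1}{\eta_2}+\frac2N\max_l\sum_{j\in W}\frac{|(q_l)_{jj}|}{|\nu_j-iy|},\qquad W=\{j:|\nu_j|\le\eta_2\}.\tag{15}$$

### B. Upper bound: closing the gap

Fix $L$ large, then $\gamma$ small, then $\kappa$ small. The constants $c,C$ do not depend on these three, but the $O$ and $o$ terms may. Set
$$y=\kappa\ell,\qquad\eta_1=\ell^{0.99},\qquad\eta_2=\ell^{0.98},\qquad\eta=\ell^{0.45}.$$
Let $\|\cdot\|_{(n)}$ be the Euclidean norm of the $\lceil n\rceil$ largest singular values. The function $\|\chi q_l\chi\|_{(n)}$ is $C/\eta$-Lipschitz. By Lemma 3 its mean is $\prec n^{1/4}(N\eta^{5/2})^{1/4}=\ell^{1/32}\sqrt n$. By concentration and Lemma 2, the bounds
$$\Theta(L\ell)\le C,\qquad\Theta(\eta_1)+\Theta(\eta_2)\le C\ell^{1/200},\qquad\|\chi q_l\chi\|_{(n)}\le\ell^{1/40}\sqrt n\tag{16}$$
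fail with probability at most $e^{-cL^2n^2}$.

Let $\Omega$ be the event that (16) holds and $[-\ell,\ell]$ contains no eigenvalue. From $\Omega$, run the flow of $-X_y$ for $0\le t\le(1-2\gamma)\ell^2$. Then $U$ moves by at most $C\ell/\kappa$ in norm. By (7) and (12), the last two bounds in (16) persist up to a factor 2. In particular $|W|\le Cn\ell^{-1/50}$. Since $\chi^2\ge\frac12$ on $W$,
$$\sum_{i,j\in W}|(q_l)_{ij}|^2\le C\ell^{-1/50}\ell^{1/20}n=o(n).\tag{17}$$

Put $b_j=(1+\nu_j^2/\ell^2)^{-1}$. Initially $\sum b_j\le CLn$, and Weyl's inequality gives $\sum b_j=O(n)$ at all times. We claim that
$$\sum_jb_j^2|\nu_jr_j|=o(n).$$
For $j\notin W$, use $|r_j|\le C/y$ and $b_j|\nu_j|\le\ell^2/\eta_2$. For $j\in W$, the $q_2$ term of (13) is handled by Cauchy–Schwarz and (17). The terms with $i\in W$ are handled by (17) and $b_j|\nu_jg(\nu_i)|\le1/\kappa$. For $i\notin W$, use $b_j|\nu_jg(\nu_i)|\le\ell/\eta_2$.

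Let $u_j=(\nu_j^2+t)/\ell^2$. Along the reversed flow,
$$\ell^2\dot u_j=1-\nu_jg(\nu_j)-2\nu_jr_j\ge-2|\nu_jr_j|.$$
Both $\psi(u)=(1+u)^{-1}$ and $\psi(u)=(1-u)_+^2$ are nonincreasing, with $|\psi'(u_j)|\le Cb_j^2$. So $\sum\psi(u_j)$ grows by at most $o(n)$. At all times, therefore,
$$\sum_j(1+u_j)^{-1}\le CLn,\qquad\sum_j(1-u_j)_+^2=o(n).$$
By the second bound, only $o(n)$ levels have $\nu_j^2\le\gamma\ell^2$. All others satisfy $\nu_j^{-2}\le3/(\gamma\ell^2(1+u_j))$. Hence
$$\operatorname{Im}w=\frac1N\sum_j\frac y{\nu_j^2+y^2}\le\frac{CL\kappa}\gamma+o(1).$$

Now (15), (17) and Cauchy–Schwarz give $\Delta=o(1)$. Also $\|G(y)\|_2^2=o(N^2)$. In (14), the square $(\operatorname{Re}w-\operatorname{Re}m)^2$ absorbs the error $o(1)|w|$. So
$$\operatorname{div}(-X_y)\ge\frac\beta4N^2\big[\pi^2\rho(E)^2-(CL\kappa/\gamma)^2-o(1)\big].$$
By (4), the gap probability is at most
$$\exp\Big(-\frac\beta4(1-2\gamma)n^2\big[\pi^2\rho(E)^2-(CL\kappa/\gamma)^2-o(1)\big]\Big)+e^{-cL^2n^2}.$$
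Let $N\to\infty$, then $\kappa\to0$, $\gamma\to0$ and $L\to\infty$. Since $n=s/2$, this is the upper bound.

### C. Lower bound: opening the gap

We prove that, uniformly in $k$, the ordered eigenvalues satisfy
$$\mathbb P(\nu_k<-\ell,\ \nu_{k+1}>\ell)\ge e^{-a\rho(E)^2s^2(1+o(1))}\Big[\mathbb P(\nu_k\le-N^{-5},\ \nu_{k+1}\ge N^{-5})-e^{-N^c}\Big].\tag{18}$$
Set
$$\delta=N^{-\epsilon/4},\qquad y_1=N^{\epsilon/2-1},\qquad\eta=\eta_2=N^{-2/5-\epsilon/2},\qquad\eta_1=\sqrt{\ell\eta}.$$
By Lemmas 2 and 3 and concentration, outside probability $e^{-N^c}$,
$$\Theta(y)\le C(\delta+y)\ \text{ for all }y\ge y_1,\qquad\|\chi q_l\chi\|\le\delta.\tag{19}$$

Start from a point where (19) holds and all $|\nu_j|\ge N^{-5}$. Run the flow of $X_0$ up to time $T=(1+\sqrt\delta)\ell^2$. Define
$$d=\sqrt{N^{-10}+t},\qquad\tilde\nu_j=\operatorname{sgn}(\nu_j(0))\sqrt{\nu_j(0)^2+t}.$$

As long as $\min|\nu_j|\ge d/2$, the matrix $U$ has moved by at most $C\sqrt t$. By (7) and (12), $\Theta(\eta_1)$, $\Theta(\eta_2)$ and $\|\chi q_l\chi\|$ remain $O(\delta)$. If $|\nu_j(0)|\le\eta/2$, then (13) gives $|r_j|\le C\delta/d$. Since $1/(2x)$ is decreasing on each half-line, these levels satisfy
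$$|\nu_j-\tilde\nu_j|\le\int_0^t|r_j|\le C\delta\sqrt t.$$
The other levels satisfy $|\nu_j-\tilde\nu_j|\le C\sqrt t=o(\eta)$. So the condition $\min|\nu_j|\ge d/2$ never fails, and no level crosses zero. At time $T$ the interval $[-\ell,\ell]$ is empty.

It remains to integrate (14). Initially, $[-y,y]$ contains at most $CN(y+y_1)$ levels, for every $y$. With $\Gamma=1+y_1/d$, dyadic summation gives
$$\frac1N\sum_j|\tilde\nu_j|^{-1}\le C\Gamma\ln N,\qquad\frac dN\sum_j\tilde\nu_j^{-2}\le C\Gamma.$$
Together with (15) and the bounds on $\nu_j-\tilde\nu_j$, this yields
$$\Delta\le C\delta\Gamma\ln N,\qquad\Big|w-\frac1N\sum_j\tilde\nu_j^{-1}\Big|\le C\delta\Gamma,\qquad\|G(0)\|_2^2\le\frac{CN\Gamma}d.$$
Thus $|\operatorname{div}X_0|\le CN^2\Gamma^2\ln^2N$ at all times. The integral of this bound over $t\le t_1:=\ell^2/\ln^3N$ is $o(n^2)$.

For $t\ge t_1$ we have $\Gamma\le2$. We use the identity
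$$\frac1N\sum_j\frac1{\tilde\nu_j}=\frac2\pi\int_0^{\sqrt t}\frac{\operatorname{Re}\tau G(y)\big|_{\text{time }0}}{\sqrt{t-y^2}}\,dy,$$
which holds term by term. For $y\ge y_1$, the numerator is $\operatorname{Re}m+o(1)$ by (19). For $y<y_1$, it is at most $C(1+y_1/(y+N^{-5}))\ln N$ in modulus, and this range contributes $o(1)$.

So $w=\operatorname{Re}m+o(1)$, and (14) becomes $\operatorname{div}X_0=-\frac\beta4N^2(\pi^2\rho(E)^2+o(1))$. Formula (4) now gives (18).

Finally, by Fubini's theorem there is a point within $1/N$ of $E_N$ whose distance from the spectrum exceeds $N^{-5}$ with probability at least $\frac12$. Centre there, choose the most likely $k$, and apply (18) with $\ell+1/N$ in place of $\ell$. This proves Theorem 2. ∎

## V. Averaging over the eigenvalues: proof of Theorem 1

Let $\mathbf L$ be the tuple of empirical measures of the $D_i$. It lies in a compact space. By Sanov's theorem [17], it satisfies a large deviation principle at speed $N$ with the lower semicontinuous rate $H$. Tuples of finite entropy are atomless, so $\varrho$ is continuous on them and the minimum in (2) is attained. We apply Section IV conditionally, with $A_0=D_1$ and $B=\sum_{i\ge2}U_iD_iU_i^*$.

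### A. Upper bounds

Take deterministic $D_i$ such that $\mathbf L$ converges to an atomless $\boldsymbol\mu$, and let $N^\epsilon\le s\le C\sqrt N$. We claim that
$$\limsup s^{-2}\ln\mathbb P(\nu_{k+1}-\nu_k\ge s/N\mid D)\le-a\varrho(\boldsymbol\mu)^2.\tag{20}$$

This is trivial if $\varrho(\boldsymbol\mu)=0$. Otherwise the $\alpha$-quantile $E$ is unique. By asymptotic freeness and concentration, outside probability $e^{-N^{3/2}}$ the spectral measure of $B$ is within $o(1)$ of its limit and $\nu_k=E+o(1)$. The spacing then contains an interval of length $(s-3)/N$ centred at a point of $N^{-1}\mathbb Z$ within $o(1)$ of $E$. Theorem 2 holds for every admissible sequence, and hence uniformly over these $B$ and these centres. A union bound gives (20).

By a diagonal argument, (20) holds up to any prescribed error, uniformly for $\mathbf L$ in a small enough neighbourhood of $\boldsymbol\mu$.

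For (a), take $\boldsymbol\mu=\mathbf p$. The complement of the neighbourhood has probability at most $e^{-cN}$, which is negligible because $s^2=o(N)$.

For (b), give each $\boldsymbol\mu$ a neighbourhood on which Sanov's upper bound is nearly $e^{-NH(\boldsymbol\mu)}$ and (20) nearly holds. When $H(\boldsymbol\mu)=\infty$, Sanov's bound alone suffices. A finite subcover gives $\mathcal E_N(x\sqrt N)\le e^{-N\Phi(x)+o(N)}$.

### B. Lower bounds

Let $\boldsymbol\mu$ have bounded $d\mu_i/dp_i$ and $\varrho(\boldsymbol\mu)>0$, with quantile $E$. Let $\mathbb Q$ be the law of (1) with entries drawn from the $\mu_i$.

Minami's estimate, in the form [18, Eq. (1.4)], concerns any fixed self-adjoint matrix plus an independent diagonal whose densities are bounded by $C$. It bounds the probability of two eigenvalues in an interval $I$ by $(CN|I|)^2$. Applied to $D_1+U_1^*BU_1$, it shows that all spacings exceed $N^{-4}$ with $\mathbb Q$-probability $1-O(N^{-2})$. Also $\nu_k\to E$ in $\mathbb Q$-probability.

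So there is a set of pairs $(D,B)$, of $\mathbb Q$-probability at least $\frac12$, on which:

- the spectral measures of $D_1$ and $B$ are within $o(1)$ of their limits;
- $\ln(d\mathbb Q/d\mathbb P)\le N(H(\boldsymbol\mu)+o(1))$;
- with conditional probability at least $\frac12$, $\nu_k=E+o(1)$ and $\nu_{k+1}-\nu_k\ge N^{-4}$.

For each such pair, the pigeonhole principle gives $E_N\in N^{-5}\mathbb Z$, within $o(1)$ of $E$, such that $\nu_k+N^{-5}\le E_N\le\nu_{k+1}-N^{-5}$ with conditional probability at least $N^{-6}$. Then (18) gives
$$\mathcal E_N(s)\ge\exp\big(-NH(\boldsymbol\mu)-o(N)-a\varrho(\boldsymbol\mu)^2s^2(1+o(1))\big).$$
For $\boldsymbol\mu=\mathbf p$ there is no change of measure, so the first two terms are absent. This proves (a).

For (b), take a minimizer in (2). If it has $\varrho=0$, move it along the segment towards $\mathbf p$ until $\varrho$ is small and positive. By convexity, $H$ does not increase. Then truncate $d\mu_i/dp_i$ at a high level and normalize. The resulting tuples approach the minimum, which proves (b).

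### C. The shape of $\Phi$

Choose intervals $I_-<I_+$ in the support of $p_1$, at distance $2c$. For $i\ge2$, choose intervals $I_i$ in the support of $p_i$, of total length $c$. With probability at least $e^{-CN}$, exactly $k$ entries of $D_1$ lie in $I_-$, the rest lie in $I_+$, and all entries of each other $D_i$ lie in $I_i$. Weyl's inequality then gives $\nu_{k+1}-\nu_k\ge c$. This is (d).

The corresponding limiting measures have finite entropy and $\varrho=0$, so $\Phi_*<\infty$. The minimum defining $\Phi_*$ is attained, and not at $\mathbf p$, so $\Phi_*>0$.

As $x\to0$, the minimizers in (2) have $H\to0$ and converge to $\mathbf p$. This gives $\Phi(x)\sim a\varrho(\mathbf p)^2x^2$.

As a function of $x^2$, $\Phi$ is concave, nondecreasing and at most $\Phi_*$. So (c) follows once $\Phi(x)=\Phi_*$ for some finite $x$. Suppose this fails. Then minimizers $\boldsymbol\mu^j$ for $x_j\to\infty$ satisfy
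$$H(\boldsymbol\mu^j)+ax_j^2\varrho(\boldsymbol\mu^j)^2<\Phi_*,$$
and hence $0<\varrho(\boldsymbol\mu^j)\to0$. This contradicts Lemma 4 in the Appendix. ∎

## VI. Conclusions

Under our assumptions, a sum of rotated matrices with independent eigenvalues keeps Dyson's tail for spacings between $N^\epsilon$ and $o(\sqrt N)$ mean spacings. On the scale $\sqrt N$, the rate is given by a variational problem over the individual laws $p_i$. At a finite point $x_c$ it stops growing, so the tail of the spacing distribution has a phase transition.

Three questions remain open here. For $\sqrt N\ll s\ll N$ we expect the rate to be exactly $\Phi_*$, but we have proved only the bounds in the table. We have not determined the order of the transition at $x_c$. Laws of unbounded support, such as the Gaussian example of [1], are not covered.

## Appendix: a small density can be removed at quadratic cost

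**Lemma 4.** *Suppose that $H(\boldsymbol\mu^j)$ is bounded and $0<\varrho(\boldsymbol\mu^j)\to0$. Then, along a subsequence, $\Phi_*\le H(\boldsymbol\mu^j)+C\varrho(\boldsymbol\mu^j)^2$.*

*Proof.* Iterating (3) shows that for $z\in\mathbb C^+$ the system
$$m_{\mu_i}(\omega_i)=m\quad(1\le i\le M),\qquad z=\sum_i\omega_i+\frac{M-1}m\tag{A1}$$
has exactly one solution with all $\omega_i\in\mathbb C^+$. Its $m$ is the Stieltjes transform of $\mu_\boxplus=\mu_1\boxplus\dots\boxplus\mu_M$. With principal logarithms,
$$\int\ln(x-z)\,d\mu_\boxplus=\sum_i\int\ln(x-\omega_i)\,d\mu_i+(M-1)\ln m.\tag{A2}$$
Indeed, both sides have differential $-m\,dz$, and their difference vanishes at $i\infty$. By Lemma 1, both formulas extend to real $z$ where the density is positive.

We use them at the $\alpha$-quantile for $\boldsymbol\mu^j$ and drop the index $j$. Write
$$m=g+ir,\quad\omega_i=u_i+iv_i,\quad\xi_i=x-u_i,\quad X_i=\frac1{x-\omega_i},\quad V_i=\int|X_i|^2d\mu_i=\frac r{v_i}.$$
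Here $r=\pi\varrho\to0$, and $g$ is bounded by Lemma 1. Pass to a subsequence along which $\mu_i\to\mu_i^\infty$, $g\to g^\infty$, and each $\omega_i$ converges, possibly to $\infty$. The $\mu_i^\infty$ have finite entropy, so they are atomless. Let $I$ be the set of $i$ for which $\omega_i$ has a finite limit.

### 1. The equations at small density

The imaginary part of (A1) says that $\sum_i(1-|m|^2/V_i)=1$. The $i$-th term equals $\operatorname{Var}(X_i)/V_i$. It tends to zero for $i\notin I$. For $i\in I$ it stays bounded below, because $\operatorname{Var}X_i\ge c$. There are two cases.

- If $g^\infty\ne0$, then every $i$ lies in $I$. Each term is then at most $1-c$, so each $V_i$ is bounded.
- If $g^\infty=0$, then each term with $i\in I$ tends to one, so $|I|=1$. For $i\notin I$, inverting $m_{\mu_i}$ near infinity gives $\omega_i=-1/m+\mathcal R_i(m)$. Here $\mathcal R_i$ is analytic near zero, and $\mathcal R_i'(0)=-\operatorname{Var}\mu_i$.

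In both cases, (A1) and (A2) take the form
$$z=\sum_{i\in I}\omega_i+\Psi(m),\qquad\int\ln(x-z)\,d\mu_\boxplus=\sum_{i\in I}\int\ln(x-\omega_i)\,d\mu_i+\Xi(m),\tag{A3}$$
where
$$\Psi=\frac{|I|-1}m+\sum_{i\notin I}\mathcal R_i,\qquad\Xi=(|I|-1)\ln m+\sum_{i\notin I}\int\ln\big(1+m(x-\mathcal R_i)\big)d\mu_i.$$
These functions extend analytically, with uniform bounds, to a fixed disc about $g^\infty$, and $\Xi'=-m\Psi'$. On the real axis, $\Psi$ is real and $\operatorname{Im}\Xi=\pi\iota$ for a fixed integer $\iota$.

The imaginary part of the first equation in (A3) gives
$$\sum_{i\in I}V_i^{-1}+\Psi'(g)=O(r^2).\tag{A4}$$
This bounds $V_i$ in the second case too. So for $i\in I$, $V_i$ is of order one and $v_i$ is of order $r$.

For the second equation, use
$$\arg(\xi-iv)=-\pi\mathbf 1_{\xi<0}-\frac{v\xi}{\xi^2+v^2}+O\Big(\frac{v^2}{\xi^2+v^2}\Big).$$
The first-order terms are $-g\sum_Iv_i-g\Psi'(g)r$, and they cancel by (A4). Thus
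$$\sum_{i\in I}\mu_i(\xi_i<0)=\alpha+\iota+O(r^2).\tag{A5}$$
Since $\alpha$ is not an integer, some $\mu_{i_0}^\infty$ with $i_0\in I$ has mass on both sides of $u_{i_0}^\infty=\lim u_{i_0}$.

### 2. A criterion for zero density

Keep $\mu_i$ for $i\notin I$. For $i\in I$, replace it by an atomless probability measure $\mu_i'$ that vanishes near $u_i$. Suppose that
$$\int\frac{d\mu_i'}{\xi_i}=g,\qquad\sum_{i\in I}\mu_i'(\xi_i<0)=\alpha+\iota,\qquad\sum_{i\in I}\Big(\int\frac{d\mu_i'}{\xi_i^2}\Big)^{-1}+\Psi'(g)>0.\tag{A6}$$
Then $\varrho(\boldsymbol\mu')=0$. To see this, solve $m_{\mu_i'}(\omega_i')=g+i\delta$ near $u_i$ for small $\delta>0$. The third condition puts $z=\sum_I\omega_i'+\Psi(g+i\delta)$ in $\mathbb C^+$. By uniqueness in (A1), the new Stieltjes transform at $z$ is $g+i\delta$. As $\delta\to0$, $z$ tends to a real point of zero density. By (A3), the mass below that point is $\alpha$.

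It therefore suffices to achieve (A6) at an entropy cost of at most $Cr^2$.

### 3. Construction of the new measures

Put $J=\sum_I\int|X_i|^4d\mu_i$. Then $c\le J\le C/r^2$ and $\int|X_i|^3d\mu_i\le C\sqrt J$. We may assume that $J$ is either bounded or tends to infinity. For an unnormalized measure $f\,dp_i$, entropy means $\int f\ln f\,dp_i$.

*Damping.* For $i\in I$, multiply $\mu_i$ by $(1-v_i^2|X_i|^2)^2$. This has the following effects.

- The masses on the two sides of $u_i$ change by $O(r^2)$.
- The integral of $\xi_i^{-1}$ becomes $g+O(r^2\sqrt J)$.
- The integral of $\xi_i^{-2}$ becomes $V_i-v_i^2\int|X_i|^4d\mu_i$.
- The entropy rises by at most $Cr^2\sqrt J$. This follows from $f\ln(1/f)\le f\ln T+1/T$, with $f=d\mu_i/dp_i$ and $T=|X_i|^2$.

Next remove a neighbourhood of $u_i$ so small that all these quantities change by at most $r^2$. By (A4) and (A5), normalization and the equalities in (A6) now hold up to $O(r^2\sqrt J)$. The third expression in (A6) is at least $cr^2J-Cr^2$.

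*Mixing, used only if $J\to\infty$.* Take $i=i_0$ and $u=u_i^\infty$. This point is interior to the support of $p_i$, so the density of $p_i$ is bounded below near it.

Let $\bar\mu$ be $p_i$ rescaled by a constant on each side of $u$, so as to have the same two masses as $\mu_i^\infty$. It is the unique entropy minimizer with those masses. The function $(x-u)^{-2}$ is integrable for $\mu_i^\infty$, because $V_i$ is bounded, but it is not integrable for $\bar\mu$. So $\bar\mu$ has strictly smaller entropy than $\mu_i^\infty$.

Remove $(u-\delta_-,u+\delta_+)$ from $\bar\mu$ and restore the two masses by rescaling. The integral of $|x-u|^{-1}$ against $\bar\mu$ diverges on both sides. So we can choose arbitrarily small $\delta_\pm$ for which the resulting measure $\hat\mu$ has $\int(x-u)^{-1}d\hat\mu=g^\infty$. Fix such a $\hat\mu$ whose entropy is still below that of $\mu_i^\infty$.

Mix $\hat\mu$ into the damped measure with weight $\lambda=r^2J^{3/4}$. Note that $\lambda\to0$ and $r^2\sqrt J\ll\lambda\ll r^2J$. By convexity and lower semicontinuity, the total entropy is now at most $H(\boldsymbol\mu)-c\lambda$. Normalization and the equalities in (A6) hold up to $o(\lambda)$. The third expression is still at least $cr^2J/2$.

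*Correction.* The functions $1,\xi_i^{-1},\xi_i^{-2}$, together with $\mathbf 1_{\xi_i<0}$ when $i=i_0$, are linearly independent for $\mu_i^\infty$. Choose a continuous cutoff that vanishes near $u_i^\infty$ and for which their Gram matrix is invertible. The current measures converge weakly to $\mu_i^\infty$, so their Gram matrices are uniformly invertible.

We can therefore make any prescribed changes of size $\delta=o(1)$ in these integrals by multiplying the measure by a factor $1+O(\delta)$. This changes the entropy by $O(\delta)$.

If $J$ is bounded, we restore normalization and the equalities, and lower the integrals of $\xi_i^{-2}$ by a large multiple of $r^2$. This gives (A6) at cost $O(r^2)$. If $J\to\infty$, we restore normalization and the equalities at cost $o(\lambda)$, and the entropy stays below $H(\boldsymbol\mu)$. In both cases $\Phi_*\le H(\boldsymbol\mu')\le H(\boldsymbol\mu)+Cr^2$. ∎
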